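\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Null Control Cost of Long Parabolic Cascades]{Sharp Growth of the Worst Null Control Cost with the Number of Equations in Cascades of Backward Stochastic Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider cascades of $n$ backward stochastic parabolic equations with one distributed control. The domain and the time are fixed, and the coefficients obey bounds independent of $n$. We determine the order of growth in $n$ of the logarithm of the worst null control cost. It is $n^2$ when the couplings are measurable, of fixed sign and bounded away from zero in the control region. It is $n^{3/2}$ when they are also uniformly H\"older continuous there, and $n\log n$ when, in addition, the principal parts coincide. The dependence on the size of the rough part of the couplings is also determined up to constant factors. The lower bounds come from deterministic chains of heat equations with couplings depending on space and time, and they persist when the control acts on the whole domain.
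\end{abstract}
\maketitle
\noindent\textbf{Keywords:} Null control cost, Cascade systems, Stochastic parabolic equations, Lower bounds.

\section{Introduction and main results}
Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. A subscript $\mathcal F$ on a function space indicates adapted processes, and a subscript $\mathcal F_T$ indicates $\mathcal F_T$-measurable random variables. For $E\subset\R^{1+N}$ we write
$$\|f\|_E^2=\E\int_E|f|^2\,dx\,dt.$$
Let $G\subset\R^N$ ($N\ge1$) be a bounded domain with smooth boundary and let $G_0\Subset G$ be nonempty and open. Put $Q=(0,T)\times G$, $\Sigma=(0,T)\times\partial G$ and $Q_0=(0,T)\times G_0$.

For $n\ge2$ we study the system
\begin{equation}\label{sys}
\begin{cases}
dy_i+L_i(t)y_i\,dt=\Big[\displaystyle\sum_{j=1}^n\big(a_{ij}y_j+V_{ij}\cdot\nabla y_j+b_{ij}Y_j\big)+\mathbf 1_{\{i=1\}}\mathbf 1_{G_0}u\Big]dt+Y_i\,dW&\text{in }Q,\\
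y_i=0\ \text{ on }\Sigma,\qquad y_i(T)=y^T_i\ \text{ in }G,&1\le i\le n,
\end{cases}
\end{equation}
where $L_i(t)=\nabla\cdot(\beta^i\nabla)$. Our question is how fast the cost of controlling \eqref{sys} to zero can grow with $n$.

Fix $M\ge2$ and $\alpha\in(0,1]$. For $0\le\delta\le1-1/M$, let $\cS_n(\delta)$ be the class of systems \eqref{sys} that satisfy the following assumptions almost surely.
\begin{enumerate}
\item[(H1)] Each matrix $\beta^k$ is symmetric, $\beta^k\zeta\cdot\zeta\ge|\zeta|^2/M$ for $\zeta\in\R^N$, and its entries have norm at most $M$ in $L^\infty_{\mathcal F}(\Omega;C^1([0,T];W^{1,\infty}(G)))$.
\item[(H2)] The coefficients $a_{ij}$, $V_{ij}$, $b_{ij}$ are adapted and bounded by $M$. Moreover $a_{ij}=0$ for $i>j+1$, and $V_{ij}=0$, $b_{ij}=0$ for $i>j$.
\item[(H3)] The couplings $a_k:=a_{k+1,k}$ satisfy $|a_k-\bar a_k|\le\delta|\bar a_k|$ in $Q_0$, for some adapted $\bar a_k$ with
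$$1/M\le|\bar a_k(X)|\le M,\qquad|\bar a_k(X)-\bar a_k(X')|\le M|X-X'|^\alpha\qquad(X,X'\in Q_0).$$
\end{enumerate}
Let $\cS_n^=(\delta)$ be the subclass in which $\beta^1=\dots=\beta^n$. The value $\delta=0$ corresponds to H\"older couplings. The usual sign condition $0<a_*\le\pm a_k\le a^*$ in $Q_0$ implies (H3) for large $M$, with $\bar a_k=\pm(a^*+a_*)/2$ and $\delta=(a^*-a_*)/(a^*+a_*)$.

The \emph{cost} of \eqref{sys} is the least $\cK$ such that every $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\R^n))$ admits a control $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ with
$$y(0)=0,\qquad\|u\|_{Q_0}^2\le\cK^2\,\E|y^T|^2_{L^2(G)}.$$
Let $\cK_n(\delta)$ and $\cK_n^=(\delta)$ be the suprema of the cost over $\cS_n(\delta)$ and $\cS_n^=(\delta)$. We read $1/\log(e/\delta)$ as $0$ when $\delta=0$.

\begin{thm}\label{main}
There are $c,C,n_0>0$, depending only on $G,G_0,T,M,\alpha$, such that for all $n\ge n_0$ and $0\le\delta\le1-1/M$,
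\begin{align}
c\Big(n^{3/2}+\frac{n^2}{\log(e/\delta)}\Big)&\le\log\cK_n(\delta)\le C\Big(n^{3/2}+\frac{n^2}{\log(e/\delta)}\Big),\label{gen}\\
c\big(n\log n+\delta^2n^2\big)&\le\log\cK^=_n(\delta)\le C\big(n\log n+\delta^2n^2\big).\label{eq}
\end{align}
\end{thm}

For fixed $\delta$, the logarithm of the worst cost therefore has the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
&equal principal parts&arbitrary principal parts\\\hline
H\"older couplings ($\delta=0$)&$n\log n$&$n^{3/2}$\\
measurable couplings ($\delta>0$)&$n^2$&$n^2$
\end{tabular}
\end{center}

The lower bounds are attained by very simple systems. We call \eqref{sys} a \emph{heat chain} if $L_k=d_k\Delta$ with constants $d_k>0$, the couplings are deterministic functions $a_k\in C^\infty(\overline Q)$ with $0<a_k\le2$, and all other $a_{ij}$, $V_{ij}$, $b_{ij}$ vanish.

\begin{thm}\label{examples}
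Let $G'\Subset G$ be nonempty and open, $Q'=(0,T)\times G'$, $d_*>1$ and $m\in\mathbb N$. There are $c,C>0$, depending only on $G,G',T,d_*,m$, such that the following hold for every $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n\ge C\delta^{-2}$, some heat chain with all $d_k=1$ and $|a_k-1|\le\delta$ in $Q'$ has cost at least $\exp(c\delta^2n^2)$.
\item[(ii)] If $n\ge C\log(e/\delta)$, some heat chain with $|a_k-1|\le\delta$ in $Q'$ has cost at least $\exp\big(cn^2/\log(e/\delta)\big)$.
\item[(iii)] If $n\ge C$, some heat chain with $|a_k-1|_{C^m(Q')}\le e^{-\sqrt n}$ has cost at least $\exp(cn^{3/2})$.
\end{enumerate}
In \textup{(ii)} and \textup{(iii)} the $d_k$ take at most two values, which lie in $[1/d_*,d_*]$. All three bounds hold even if the control region $G_0$ is replaced by $G$.
\end{thm}

Take $G_0\Subset G'$ and $m\ge1$ in (iii). By \eqref{eq}, the same couplings with all $d_k=1$ give a cost at most $\exp(Cn\log n)$. So an arbitrarily small fixed difference between the diffusions changes the order of growth.

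\begin{rmk}
Boulite, Elgrou and Maniar \cite{BEM} proved that \eqref{sys} is null controllable under the sign condition. They obtained $\cK^2\le\exp(C_0K)$, with $K$ explicit in $T$ and in the coefficients of index $i\le j$, and asked whether this constant is optimal \cite[Remark 1.1]{BEM}. They work at fixed $n$. Their Lemma 2.3 eliminates the $k$-th component at the price of raising the power $l$ of the Carleman weight to at least $2l-3(n-k)+1$. The final power is exponential in $n$, so that proof gives at best a doubly exponential cost.

Theorem \ref{main} lowers this to $\exp(Cn^2)$ and shows that the order $n^2$ cannot be improved. For a heat chain $K=1+T+1/T$. Hence $C_0$ must grow at least like $n^2$, even for identical Laplacians and couplings between $0.99$ and $1.01$ in $Q_0$.
\end{rmk}

For one deterministic parabolic equation, null controllability from an arbitrary open set goes back to \cite{FI,LR}. Cascades of any fixed length with bounded coefficients were treated by Gonz\'alez-Burgos and de Teresa \cite{GT}; see also the survey \cite{ABGT} and the recent paper \cite{Ol}. Sharp cost estimates are known with respect to other parameters. These include the time, in finite dimension \cite{Se}, the size of a potential \cite{DZZ}, and a vanishing constant coupling \cite{Zhu}. Stabilization of a cascade of arbitrarily many heat equations by boundary feedback is studied in \cite{LPT}.

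Carleman estimates and controllability for stochastic parabolic equations were developed in \cite{BRT,TZ,Liu,BBEM}. Backward systems with one control were considered in \cite{LL} for two equations and in \cite{Fa,BEM} for cascades. Fadili \cite{Fa2} recently characterized null controllability for constant couplings and a common diffusion. To our knowledge, the growth in $n$ of the cost of internally coupled cascades with variable coefficients had not been determined, in either the deterministic or the stochastic case. The lower bound $n\log n$ is the familiar one for a chain of integrators, and we claim no novelty for it.

The adjoint of \eqref{sys} is
\begin{equation}\label{adj}
\begin{cases}
dz_k-L_kz_k\,dt=\Big[-a_kz_{k+1}-\displaystyle\sum_{j\le k}\big(a_{jk}z_j-\nabla\cdot(V_{jk}z_j)\big)\Big]dt-\sum_{j\le k}b_{jk}z_j\,dW&\text{in }Q,\\
z_k=0\ \text{ on }\Sigma,\qquad z_k(0)\in L^2(G),&1\le k\le n,
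\end{cases}
\end{equation}
with $z_{n+1}=0$. Both systems are well posed (see \cite{BEM}), and It\^o's formula gives
$$\E(y^T,z(T))_{L^2(G)}-(y(0),z(0))_{L^2(G)}=\E\int_{Q_0}uz_1\,dx\,dt.$$
By duality, the cost is the best constant in the observability inequality
\begin{equation}\label{obs}
\E|z(T)|_{L^2(G)}^2\le\cK^2\|z_1\|^2_{Q_0}.
\end{equation}

Our proofs treat the index $k$ as a discrete time. Roughly, $\|z_{k+1}\|/\|z_k\|$ is the parabolic frequency of $z_k$, and the cost is the product of these frequencies. Suppose that the couplings are perturbed by a relative amount $\varepsilon$. With equal principal parts, the logarithm of the frequency can fall by about $\varepsilon^2$ per step. With different principal parts, a mode of relative size $\varepsilon$ can be amplified geometrically, and the rate becomes $1/\log(e/\varepsilon)$. For H\"older couplings the relevant value in the second case is $\varepsilon\approx e^{-\sqrt n}$, which explains the exponent $3/2$.

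The upper bound on the first rate is a discrete analogue of the logarithmic convexity argument of Agmon and Nirenberg \cite{AN}. In the examples, the idea of passing a solution along a sequence of modes comes from the constructions of Pli\'s \cite{Pl}, Miller \cite{Mi} and Meshkov \cite{Me}. Here the unknowns are real, and $(\partial_t-d_k\Delta)z_k$ must have exactly the same zeros as $z_{k+1}$. We achieve this by a correction that uses only differentiations and cutoffs. In that respect it resembles the algebraic solvability method \cite{CL}.

\begin{rmk}
The examples are deterministic, so Theorem \ref{main} also holds for the subclasses of deterministic systems with $b_{ij}=0$. After time reversal, these are cascades of the type studied in \cite{GT}.
\end{rmk}

\begin{rmk}
We keep $T$ and $M$ fixed and do not discuss the optimal dependence on them. The couplings in Theorem \ref{examples} depend on time. Outside $G'$ they are positive but have no lower bound uniform in $n$, which is allowed in \cite{BEM,GT}.
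\end{rmk}

Section \ref{sec2} proves the upper bounds. Section \ref{sec3} constructs the examples and completes the proof of Theorem \ref{main}.

\section{Observability estimates: Proof of the upper bounds in Theorem \ref{main}}\label{sec2}
We treat the two classes together, with the notation
$$\begin{array}{llll}
\Phi(s)=1/\log(e/s),\quad&\rho_n=e^{-\sqrt n},\quad&\cE_n=n^{3/2}+n^2\Phi(\delta)\quad&\text{for }\cS_n(\delta),\\[2pt]
\Phi(s)=s^2,&\rho_n=n^{-1/\alpha},&\cE_n=n\log n+n^2\Phi(\delta)\quad&\text{for }\cS^=_n(\delta).
\end{array}$$
In both cases $\rho_n\le1/n$, $n\log n\le\cE_n\le2n^2$ and $n\log(1/\rho_n)\le\cE_n/\alpha$. Unless stated otherwise, constants in this section depend only on $G,G_0,T,M,\alpha$.

\subsection{Frequencies along a perturbed chain}
In the following lemma, $\|\cdot\|$ is the norm of the complex $L^2$ space of an arbitrary measure space.

\begin{lm}\label{chain}
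Let $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0<1$. Let $\Lambda\ge0$ and $p_0,\dots,p_l$ be measurable functions with $\Lambda/\kappa\le|p_j|\le\kappa\Lambda$. Let $v_0,\dots,v_l\in L^2$ be nonzero, with $\Lambda v_j\in L^2$ and
\begin{equation}\label{hyp}
\|p_jv_j-v_{j+1}\|\le\varepsilon\|v_{j+1}\|\qquad(0\le j<l).
\end{equation}
Put $s_j=\|p_jv_j\|/\|v_j\|$. Then, with $C=C(\kappa,\varepsilon_0)$,
$$s_0\le\varepsilon^{-C}\exp\Big(\frac{Cl}{\log(e/\varepsilon)}\Big)s_l.$$
If $p_0=\dots=p_l$, then $s_0\le\exp(Cl\varepsilon^2)s_l$.
\end{lm}

\begin{proof}
Squaring \eqref{hyp} gives
$$2\re(p_jv_j,v_{j+1})\ge\|p_jv_j\|^2+(1-\varepsilon^2)\|v_{j+1}\|^2\ge2\sqrt{1-\varepsilon^2}\,\|p_jv_j\|\|v_{j+1}\|.$$
Since $|(p_jv_j,v_{j+1})|\le\|v_j\|\|p_jv_{j+1}\|$, we obtain
$$\sqrt{1-\varepsilon^2}\,s_j\le\|p_jv_{j+1}\|/\|v_{j+1}\|.$$
If the $p_j$ coincide, the right side is $s_{j+1}$, and the second assertion follows. In general the right side is at most $\kappa^2s_{j+1}$, so
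\begin{equation}\label{onestep}
s_j\le C_1s_{j+1},\qquad C_1=\kappa^2(1-\varepsilon_0^2)^{-1/2}.
\end{equation}

Put $b=4\kappa^2$. If $\varepsilon>b^{-2}$, then \eqref{onestep} proves the first assertion. Otherwise let $J\ge1$ be the largest integer with $\varepsilon\le b^{-2J}$. We claim that
\begin{equation}\label{block}
\text{if }l\ge2J,\text{ then }s_0\le2b^2s_j\text{ for some }j\text{ with }J\le j<2J.
\end{equation}
Set
$$r_j=\frac{\|v_{j+1}\|}{\|v_j\|},\qquad R=\frac{r_0}{2\kappa},\qquad q_j=\frac{\|\mathbf 1_{\{\Lambda\ge R\}}v_j\|}{\|v_j\|}\in[0,1].$$
Restricting \eqref{hyp} to $\{\Lambda\ge R\}$ and to $\{\Lambda<R\}$ gives, respectively,
\begin{equation}\label{two}
q_{j+1}+\varepsilon\ge\frac{2r_0}{b\,r_j}\,q_j,\qquad\qquad q_{j+1}+\varepsilon\ge1-\frac{r_0}{2r_j}.
\end{equation}
The second inequality yields $q_1\ge1/2-\varepsilon\ge1/b$. Use the first inequality when $r_j\le r_0$ and the second when $r_j>r_0$. In both cases $q_{j+1}+\varepsilon\ge2q_j/b$. By induction,
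$$q_j\ge b^{-j}\ge\varepsilon\qquad(1\le j\le2J).$$
The first inequality in \eqref{two} now gives $r_j\ge(r_0/b)\,q_j/q_{j+1}$ for $j<2J$. Therefore
$$\prod_{j=J}^{2J-1}r_j\ge\Big(\frac{r_0}b\Big)^J\frac{q_J}{q_{2J}}\ge\Big(\frac{r_0}{b^2}\Big)^J,$$
and one of the factors is at least $r_0/b^2$. Since $|s_j-r_j|\le\varepsilon r_j$, this proves \eqref{block}.

Apply \eqref{block} repeatedly, each time starting from the index just found, until fewer than $2J$ steps remain. Use \eqref{onestep} for those steps. This gives $s_0\le(2b^2)^{l/J}C_1^{2J}s_l$. Finally, $J\ge c\log(e/\varepsilon)$ and $C_1^{2J}\le\varepsilon^{-C}$.
\end{proof}

\subsection{A local estimate of all components by the first one}

\begin{prop}\label{local}
There are $\rho_*,C>0$ with the following property. Let $0<\rho\le\rho_*\rho_n$, and let $I\subset I^*\Subset Q_0$ be concentric cubes of $\R^{1+N}$, parallel to the axes, with sides $\rho$ and $2\rho$. Then every solution of \eqref{adj} satisfies
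\begin{equation}\label{loc}
\|z\|_I\le e^{C\cE_n}\rho^{-Cn}\|z_1\|_{I^*}+e^{-1/\rho}\|z\|_{I^*}.
\end{equation}
\end{prop}

\begin{proof}
We may assume $\|z\|_{I^*}>0$. We write $\|\cdot\|=\|\cdot\|_{\R^{1+N}}$ and decrease $\rho_*\le1/2$ whenever needed. Note that $n\le1/\rho$.

\smallskip
\emph{Step 1. Normalization and cutoff.} Let $X_0=(t_0,x_0)$ be the centre of the face of $I^*$ on which $t$ is smallest. Define
$$\pi_1=1,\qquad\pi_{k+1}=-\pi_k\bar a_k(X_0)/M.$$
These random variables are $\mathcal F_{t_0}$-measurable, and $M^{-2n}\le|\pi_k|\le|\pi_j|\le1$ for $j\le k$. For $t\ge t_0$, the adapted processes $\tilde z_k=\pi_kz_k$ thus solve a system of the form \eqref{adj}. Its coefficients of index $j\le k$ are still bounded by $M$. Its coupling term is $Mh_k\tilde z_{k+1}$, where by (H3)
$$h_k=a_k/\bar a_k(X_0),\qquad|h_k-1|\le\delta+C\rho^\alpha\quad\text{in }I^*.$$
We put $h_n=1$.

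Choose $\xi\in C_c^\infty(I^*;[0,1])$, equal to $1$ on $I$, whose derivatives of order $i\le2$ are bounded by $C\rho^{-i}$. Put
$$\nu=\lceil\rho^{-3}\rceil,\qquad w_k=\xi^\nu\tilde z_k,\qquad m_k=\max\big\{\|w_1\|,\dots,\|w_k\|,\,2^{-\nu}\|z\|_{I^*}\big\},$$
and $w_{n+1}=0$. The identity
$$\xi^\nu L_kv=L_k(\xi^\nu v)-2\nabla\cdot(v\beta^k\nabla\xi^\nu)+vL_k\xi^\nu$$
and the product rule give
$$dw_k-L_kw_k\,dt=(Mh_kw_{k+1}+f_k+\nabla\cdot F_k)\,dt+g_k\,dW,$$
where $|f_k|+|F_k|+|g_k|\le C\nu^2\rho^{-2}\xi^{\nu-2}\sum_{j\le k}|\tilde z_j|$. Since $\xi^{\nu-2}\le4\xi^\nu+4\cdot2^{-\nu}\mathbf 1_{I^*}$, we get
\begin{equation}\label{src}
\|f_k\|+\|F_k\|+\|g_k\|\le Cn\nu^2\rho^{-2}m_k\le C\rho^{-9}m_k.
\end{equation}

\smallskip
\emph{Step 2. Reduction to constant coefficients without noise.} Extend $\beta^k$ from $\overline{I^*}$ to $\R^{1+N}$ by composing it with the nearest point projection. The extension is elliptic and Lipschitz, it is adapted for $t\ge t_0$, and $|\beta^k-\beta^k(X_0)|\le C\rho$. Let $\varphi_k$ vanish for $t\le t_0$ and solve
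$$d\varphi_k-L_k\varphi_k\,dt+\rho^{-22}\varphi_k\,dt=(f_k+\nabla\cdot F_k)\,dt+g_k\,dW\qquad\text{in }(t_0,\infty)\times\R^N.$$
It\^o's formula for the squared $L^2$ norm gives
$$\rho^{-22}\|\varphi_k\|^2+\|\nabla\varphi_k\|^2\le C\big(\|f_k\|^2+\|F_k\|^2+\|g_k\|^2\big).$$
By \eqref{src}, the function $v_k=w_k-\varphi_k$ satisfies
\begin{equation}\label{close}
\|v_k-w_k\|\le\rho m_k,\qquad\|v_k\|\le2m_k.
\end{equation}
Almost surely it belongs to $L^2(\R;H^1(\R^N))$ and solves
$$\partial_tv_k-L_kv_k=Mh_kw_{k+1}+\rho^{-22}\varphi_k\qquad\text{in }\R^{1+N}.$$
By $L^2$ parabolic regularity for Lipschitz coefficients, $\|\partial_tv_k\|$ and $\|\nabla^2v_k\|$ are finite.

Let $P_k=M^{-1}\big(\partial_t-\nabla\cdot(\beta^k(X_0)\nabla)\big)$. Its random Fourier symbol is
$$p_k=M^{-1}\big(\ii\tau+\beta^k(X_0)\zeta\cdot\zeta\big).$$
It satisfies $\Lambda/\kappa\le|p_k|\le\kappa\Lambda$, with $\Lambda=|\tau|+|\zeta|^2$ and $\kappa=\kappa(M,N)$. By Plancherel's theorem and interpolation,
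$$\|MP_kv_k-(\partial_t-L_k)v_k\|\le C\rho\|\nabla^2v_k\|+C\|\nabla v_k\|\le C\rho\|P_kv_k\|+C\rho^{-1}\|v_k\|.$$
Hence $\|P_kv_k-h_kw_{k+1}\|\le C\rho\|P_kv_k\|+C\rho^{-21}m_k$. Absorbing the first term on the right, we arrive at
\begin{equation}\label{frozen}
\|P_kv_k-w_{k+1}\|\le(\delta+C\rho^\alpha)\|w_{k+1}\|+C\rho^{-21}m_k\qquad(1\le k\le n).
\end{equation}

\smallskip
\emph{Step 3. Growth of $m_k$.} Call $j$ a \emph{jump} if $\|w_{j+1}\|>\rho^{-22}m_j$. The index $n$ is not a jump. If $j$ is a jump, then $m_{j+1}=\|w_{j+1}\|$, and \eqref{close} and \eqref{frozen} give
\begin{equation}\label{jump}
\|v_{j+1}\|\ge(1-\rho)m_{j+1},\qquad\|P_jv_j-v_{j+1}\|\le\varepsilon\|v_{j+1}\|,
\end{equation}
where $\varepsilon=\delta+C\rho^\alpha$. We may assume $\rho\le\varepsilon\le1-1/(2M)$ and $\varepsilon-\delta\le\rho_n^\alpha$.

Let $k$ be a jump and let $l>k$ be the first index that is not a jump. By \eqref{jump}, the functions $v_k,\dots,v_l$ are nonzero. By \eqref{close}--\eqref{jump},
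$$\frac{\|P_kv_k\|}{\|v_k\|}\ge c\,\frac{m_{k+1}}{m_k},\qquad\qquad\frac{\|P_lv_l\|}{\|v_l\|}\le C\rho^{-22}.$$
Apply Lemma \ref{chain} on $\Omega\times\R^{1+N}$ to the Fourier transforms of $v_k,\dots,v_l$. For $\cS_n^=(\delta)$ the symbols coincide, and we use its second assertion. In both cases
$$m_{k+1}\le\rho^{-C}e^{Cn\Phi(\varepsilon)}m_k.$$
If $C\ge22$, this also holds when $k<n$ is not a jump.

We have $n^2\Phi(\varepsilon)\le C\cE_n$. Indeed, for $\cS_n^=(\delta)$ we have $\varepsilon^2\le2\delta^2+2n^{-2}$. For $\cS_n(\delta)$, the quotient $\Phi(s)/s$ decreases on $(0,1]$, so $\Phi$ is subadditive and $\Phi(\varepsilon)\le\Phi(\delta)+1/(\alpha\sqrt n)$. Iterating in $k$, we find
$$\|z\|_I\le\sqrt n\,M^{2n}m_n\le e^{C\cE_n}\rho^{-Cn}\big(\|z_1\|_{I^*}+2^{-\nu}\|z\|_{I^*}\big).$$
Finally, $e^{C\cE_n}\rho^{-Cn}2^{-\nu}\le\exp(C\rho^{-2}-\rho^{-3}\log2)\le e^{-1/\rho}$ if $\rho_*$ is small.
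\end{proof}

\subsection{Proof of the upper bounds}
Fix an open cube $G_1\Subset G_0$ parallel to the axes. Put $Q_1=(0,T)\times G_1$ and $\gamma(t)=1/(t(T-t))$. We use the scalar Carleman estimate of \cite{BBEM}, as stated in \cite[Theorem 2.1]{BEM}. Its constants depend on the principal part only through the bounds in (H1).

\begin{thm}[\cite{BBEM}]\label{carl}
There are a positive function $\psi\in C^1(\overline G)$ and $C>0$ with the following property. Let $\lambda\ge C$, $\theta=e^{-\lambda\gamma\psi}$, and let $L$ satisfy \textup{(H1)}. If $f,F,g$ are adapted and square integrable, every weak solution of
$$dv-Lv\,dt=(f+\nabla\cdot F)\,dt+g\,dW\ \text{ in }Q,\qquad v=0\ \text{ on }\Sigma,\qquad v(0)\in L^2(G),$$
satisfies
$$\lambda^3\|\theta\gamma^{3/2}v\|_Q^2\le C\Big(\lambda^3\|\theta\gamma^{3/2}v\|_{Q_1}^2+\|\theta f\|_Q^2+\lambda^2\|\theta\gamma F\|_Q^2+\lambda^2\|\theta\gamma g\|_Q^2\Big).$$
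\end{thm}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Put $\hat z_k=2^{-k}z_k$. In the equation of $\hat z_k$, the lower order coefficients of $\hat z_j$ are bounded by $2^{j-k}M$ and vanish for $j>k+1$. By Schur's test, the three coefficient matrices have operator norm at most $4M$. The energy estimate therefore gives
\begin{equation}\label{energy}
\E|\hat z(T)|^2_{L^2(G)}\le C\,\E|\hat z(t)|^2_{L^2(G)}\qquad(0\le t\le T).
\end{equation}
Apply Theorem \ref{carl} to each $\hat z_k$ and sum over $k$. The source terms are absorbed for a value of $\lambda$ independent of $n$, which we now fix. With $\Theta=\theta\gamma^{3/2}$, it follows that
\begin{equation}\label{allcomp}
\|\Theta z\|_Q\le C2^n\|\Theta z\|_{Q_1}.
\end{equation}

For $X=(t,x)$ put $\rho(X)=c_*\rho_n\gamma(t)^{-2}$. For $X\in Q_1$, let $I_X\subset I_X^*$ be the cubes centred at $X$ with sides $\rho(X)$ and $2\rho(X)$. Note that $1/\gamma$ is Lipschitz and $|\nabla_{t,x}\log\Theta|\le C\gamma^2$. Thus, for small $c_*$, Proposition \ref{local} applies to these cubes, and $\rho$ and $\Theta$ vary by at most a factor $2$ on $I_X^*$.

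For $X'\in Q_1$, the set $\{X\in Q_1:X'\in I_X\}$ has measure at least $c\rho(X')^{N+1}$. For $X'\in Q$, the set $\{X\in Q_1:X'\in I^*_X\}$ has measure at most $C\rho(X')^{N+1}$. Square \eqref{loc}, multiply by $\Theta(X)^2\rho(X)^{-N-1}$ and integrate over $X\in Q_1$. Fubini's theorem gives
$$\|\Theta z\|_{Q_1}\le e^{C\cE_n}\|\Theta\rho^{-Cn}z_1\|_{Q_0}+Ce^{-cn/c_*}\|\Theta z\|_Q,$$
with $c,C$ independent of $c_*$. Fix $c_*$ so small that the last term can be absorbed in \eqref{allcomp}. Since $n\log(1/\rho_n)\le\cE_n/\alpha$, we get
$$\|\Theta z\|_Q\le e^{C\cE_n}\|\theta\gamma^{Cn}z_1\|_{Q_0}.$$
Now $\theta\gamma^{Cn}\le\sup_{s>0}e^{-cs}s^{Cn}\le e^{C'n\log n}$, and $\Theta\ge c$ on $(T/4,3T/4)\times G$. Together with \eqref{energy}, this proves \eqref{obs} with $\cK\le e^{C\cE_n}$.
\end{proof}

\section{Heat chains with large cost: Proof of Theorem \ref{examples}}\label{sec3}
The adjoint system of a heat chain is
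\begin{equation}\label{hc}
\partial_tz_k-d_k\Delta z_k=-a_kz_{k+1}\ \text{ in }Q,\qquad z_k=0\ \text{ on }\Sigma\qquad(1\le k\le n),
\end{equation}
with $z_{n+1}=0$. All three examples come from the next proposition. The parameter $\sigma$ selects equal diffusions ($\sigma=0$) or different ones ($\sigma=1$).

\begin{prop}\label{constr}
There are $\nu\in(0,1/10)$, depending only on $G,G',T$, and constants $C_m$ \textup{(}$m\ge0$\textup{)}, depending only on $G,G',T,m$, with the following property. Let $\sigma\in\{0,1\}$, $0<\eta\le\nu$ and $\ell,n\in\mathbb N$. Put
$$d_\pm=\big(2e^{\pm4\sigma\eta}-1\big)^{1/2},\qquad R_0=(\nu\eta)^{-2},\qquad\varepsilon=\begin{cases}\eta&\text{if }\sigma=0,\\e^{-\eta\ell/2}&\text{if }\sigma=1,\end{cases}$$
and assume
\begin{equation}\label{param}
\ell\ge1/\eta,\qquad\varepsilon\le\eta,\qquad n\ge\max\{2\ell,\,4eTR_0\}.
\end{equation}
Then there are a heat chain with $d_k\in\{d_-,d_+\}$ and a nonzero solution of \eqref{hc} such that
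\begin{align}
|a_k-1|_{C^m(Q')}&\le C_m\,\varepsilon\,\big(R_0e^{\eta n/(2\ell)}\big)^m\qquad(m\ge0),\label{small}\\
|z(T)|_{L^2(G)}&\ge\exp\Big(\frac{\eta n^2}{32\ell}\Big)\|z_1\|_Q.\label{large}
\end{align}
\end{prop}

The proof occupies the next two subsections. There, all constants are independent of $\nu,\eta,\ell,n$, and $\nu$ is taken small enough.

\subsection{An approximate solution}
Let $\phi$ be a first Dirichlet eigenfunction of $G$, with $-\Delta\phi=\mu\phi$ and $0<\phi\le1$. We look for $z_k$ as multiples of $\phi$, so we introduce
$$\cP_kv=\phi^{-1}(\partial_t-d_k\Delta)(\phi v)=\partial_tv-d_k\Delta v-2d_k\nabla\log\phi\cdot\nabla v+d_k\mu v.$$

\emph{Blocks.} Let $J=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ and $k_0=J\ell+1$. Since $n\ge20$, we have $k_0+4\le n/2+5\le n$. Write each $k<k_0$ as
$$k=(J-j)\ell+i+1,\qquad1\le j\le J,\quad0\le i<\ell,$$
and put $j(k)=j$, $i(k)=i$. Put $j(k)=0$ for $k\ge k_0$. Thus $j(k)$ decreases from $J$ to $0$. Choose $d_k=d_+$ if $j(k)$ is even and positive, and $d_k=d_-$ otherwise.

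\smallskip
\emph{Modes.} Let $R_j=R_0e^{\eta j}$ and define
$$e_j=\begin{cases}
\exp(\ii\tau_0t),\quad\tau_0=(R_0^2-d_-^2\mu^2)^{1/2},&j=0,\\
\phi^{-1}\exp\big(\ii\tau_jt+\ii\sqrt{\tau_j}\,x_1\big),\quad\tau_j=R_j/\sqrt2,&j\text{ odd},\\
\phi^{-1}\exp(\ii R_jt),&j\ge2\text{ even}.
\end{cases}$$
Then $\cP_ke_j=\zeta_{jk}e_j$, where $\zeta_{jk}$ equals $\ii\tau_0+d_k\mu$, $R_j(d_k+\ii)/\sqrt2$ and $\ii R_j$ in the three cases. Hence
\begin{equation}\label{eig}
|\zeta_{jk}/R_j-\omega_j|\le C\eta,\qquad\omega_j=\ii\ \ (j\text{ even}),\qquad\omega_j=e^{\ii\pi/4}\ \ (j\text{ odd}).
\end{equation}
Since $|d_\pm+\ii|/\sqrt2=e^{\pm2\sigma\eta}$, our choice of $d_k$ gives
\begin{equation}\label{ratio}
|\zeta_{j-1,k}|/|\zeta_{jk}|=e^{(2\sigma-1)\eta}\qquad\text{if }j=j(k)\ge1.
\end{equation}
So for $\sigma=1$ the lower mode $e_{j-1}$ is amplified more than $e_j$ throughout block $j$. To follow the phases, put $e_{j1}=e_j$ and $e_{j,k+1}=(\zeta_{jk}/|\zeta_{jk}|)e_{jk}$. Then
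$$\cP_ke_{jk}=|\zeta_{jk}|\,e_{j,k+1}.$$

\smallskip
\emph{Weights in $G'$.} During block $j$ we pass from $e_j$ to $e_{j-1}$. Let $\vartheta_0=0$, $\vartheta_\ell=1$ and, for $0<i<\ell$,
$$\vartheta_i=i/\ell\quad\text{if }\sigma=0,\qquad\qquad\vartheta_i=\big(1+e^{\eta(\ell/2-i)}\big)^{-1}\quad\text{if }\sigma=1.$$
For $k<k_0$, let $(\bar w_{jk})_{j\ge0}$ be the probability vector with mass $1-\vartheta_{i(k)}$ at $j(k)$ and mass $\vartheta_{i(k)}$ at $j(k)-1$. For $k\ge k_0$, let it have mass $1$ at $j=0$. Put $\bar g_k=\sum_j\bar w_{jk}|\zeta_{jk}|$. Then
\begin{equation}\label{sched}
\sum_j\Big|\frac{\bar w_{jk}|\zeta_{jk}|}{\bar g_k}-\bar w_{j,k+1}\Big|\le C\varepsilon,\qquad\qquad\sum_j|\bar w_{jk}-\bar w_{j,k+1}|\le C\eta.
\end{equation}
For $k\ge k_0$ both sums vanish. For $k<k_0$ and $\sigma=0$, the first bound follows from \eqref{ratio} and $1/\ell\le\eta$. For $\sigma=1$, multiplication by $|\zeta_{jk}|/\bar g_k$ multiplies the ratio $\vartheta_i/(1-\vartheta_i)$ by $e^\eta$. This ratio equals $e^{\eta(i-\ell/2)}$ for $0<i<\ell$. So the first sum vanishes unless $i(k)\in\{0,\ell-1\}$, and in these two cases it is at most $2e^\eta\varepsilon$. The second bound follows from the first, \eqref{ratio} and $\varepsilon\le\eta$.

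\smallskip
\emph{Weights in $G$.} Only $\phi e_0$ satisfies the boundary condition, so we descend through the modes as $x$ approaches $\partial G$. Fix $\psi\in C_c^\infty(G;[0,1])$ equal to $1$ on $G'$, and let $K=\supp\psi$. Fix $\xi\in C^\infty(\R;[0,1])$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put
$$s_j=1-e^{-\eta j/2},\qquad\xi_0=1,\qquad\xi_j=\xi\Big(\frac{\psi-s_{j-1}}{s_j-s_{j-1}}\Big)\quad(j\ge1).$$
Then $\xi_{j+1}\le\xi_j$. Since $\nu\sqrt{R_j}=\eta^{-1}e^{\eta j/2}\ge1$ and $s_j-s_{j-1}\ge1/(2\nu\sqrt{R_j})$, we have
\begin{equation}\label{cut}
|\partial_x^q\xi_j|\le C_q\big(\nu\sqrt{R_j}\big)^{|q|}.
\end{equation}
With $S_{jk}=\sum_{i\ge j}\bar w_{ik}$, define
$$w_{jk}(x)=\xi_j(x)S_{jk}-\xi_{j+1}(x)S_{j+1,k}.$$
This is again a probability vector in $j$. It equals $(\bar w_{jk})_j$ in $G'$, and it has mass $1$ at $j=0$ outside $K$.

For $x\in G$, let $h\ge1$ be given by $s_{h-1}\le\psi(x)<s_h$, with $h=\infty$ if $\psi(x)=1$. Put
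$$b=\min\{j(k),h\},\qquad R(k,x)=R_b.$$
Near $x$ we have $\xi_jS_{jk}=1$ for $j<b$ and $\xi_jS_{jk}=0$ for $j>b$. Therefore, near $x$,
\begin{equation}\label{twomodes}
w_{bk}=\xi_bS_{bk},\qquad w_{b-1,k}=1-w_{bk}\ \ (\text{if }b\ge1),\qquad w_{jk}=0\ \text{ for all other }j.
\end{equation}
The approximate solution and its local growth factor are
$$U_k=\re\sum_jw_{jk}e_{jk},\qquad g_k(x)=\sum_jw_{jk}(x)|\zeta_{jk}|,$$
and we set $D_k=g_k^{-1}\cP_k$. By \eqref{eig} and \eqref{twomodes}, $|g_k(x)/R(k,x)-1|\le C\eta$. In particular
\begin{equation}\label{gk}
0<g_k\le(1+C\eta)\bar g_k\ \text{ in }G,\qquad g_k=\bar g_k\ \text{ in }G'.
\end{equation}

\smallskip
\emph{End of the chain.} Let $\zeta=\ii\tau_0+d_-\mu$, so that $|\zeta|=R_0$. For $k\ge k_0$ we have $g_k=\bar g_k=R_0$ and $U_k=\re(\upsilon_ke^{-d_-\mu t}e^{\zeta t})$, where $|\upsilon_k|=1$ and $\upsilon_{k+1}=\upsilon_k\zeta/R_0$. The last equation of \eqref{hc} has no right side. We therefore redefine
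\begin{equation}\label{taylor}
U_k=\re\Big(\upsilon_ke^{-d_-\mu t}\sum_{s=0}^{n-k}\frac{(\zeta t)^s}{s!}\Big)\quad(k_0<k\le n),\qquad U_{n+1}=0.
\end{equation}
The residuals are $r_{k+1}=D_kU_k-U_{k+1}$, for $1\le k\le n$.

\smallskip
All the functions estimated below are smooth on $[0,T]\times G$ and independent of $x$ outside $K$. For such functions, we write $f_k=\cO(a)$ on a set if, on that set,
$$|\partial_t^p\partial_x^qf_k(t,x)|\le C_{pq}\,a\,R(k,x)^{p+|q|/2}\qquad\text{for all }p,q.$$
Since $e^{-\eta}\le R(k+1,x)/R(k,x)\le1$, a bounded shift of the index does not affect this notation. Products obey $\cO(a)\cO(a')=\cO(aa')$, and a fixed smooth function of a term $\cO(1)$ is $\cO(1)$. The derivatives of $\log\phi$ are bounded on $K$, and $|\partial_x^qg_k|\le C_qR(k,x)^{1+|q|/2}$. Hence $D_k$ maps $\cO(a)$ to $\cO(a)$.

\begin{lm}\label{approx}
There is an absolute constant $c_0>0$ such that, for small $\nu$:
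\begin{enumerate}
\item[(a)] $U_k=\cO(1)$ in $Q$ for $k\le k_0+4$;
\item[(b)] $r_k=\cO(\nu)$ in $Q$, $r_k=\cO(\varepsilon)$ in $Q'$, and $r_k=0$ for $k>k_0+1$;
\item[(c)] $\max_{0\le i\le3}|U_{k+i}|\ge4c_0$ at every point of $[0,T]\times G$, for $k\le k_0+1$.
\end{enumerate}
\end{lm}

\begin{proof}
We first consider the functions $U_k$ before the modification \eqref{taylor}. Then (a) follows from \eqref{cut} and \eqref{twomodes}. Next,
$$r_{k+1}=\re\sum_j\Big(\frac{w_{jk}|\zeta_{jk}|}{g_k}-w_{j,k+1}\Big)e_{j,k+1}+g_k^{-1}\re\sum_j[\cP_k,w_{jk}]e_{jk}.$$
Every term of the commutator contains a derivative of $w_{jk}$. So the second part vanishes in $Q'$, and it is $\cO(\nu)$ in $Q$ by \eqref{cut} and \eqref{twomodes}.

In $Q'$ the first part is $\cO(\varepsilon)$ by \eqref{sched}. In $Q$ we have $w_{jk}(|\zeta_{jk}|/g_k-1)=\cO(\eta)$ by \eqref{eig} and \eqref{twomodes}. Moreover $S_{j,k+1}-S_{jk}$ vanishes unless $j=j(k)$, and is then bounded by $C\eta$. The factor $\xi_{j(k)}$ vanishes near $x$ unless $b=j(k)$. Hence $w_{jk}-w_{j,k+1}=\cO(\eta)$, and this difference vanishes near $x$ for $j\notin\{b-1,b\}$. The first part is thus $\cO(\eta)$ in $Q$.

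For (c), fix a point $(t,x)$. By \eqref{eig}, \eqref{sched} and \eqref{twomodes},
$$\big|U_{k+i}-\re\big(Z\,\ii^{\,i}+Z'e^{\ii\pi i/4}\big)\big|\le C\eta\qquad(0\le i\le3).$$
Here $Z$ and $Z'$ are the values of $w_{jk}e_{jk}$ for the even and the odd index in $\{b-1,b\}$, with $Z'=0$ if $b=0$. Since $|e_{jk}|\ge1$, we have $|Z|+|Z'|\ge1$. The four numbers $\pm\ii$, $e^{\pm\ii\pi/4}$ are distinct, so their Vandermonde matrix is invertible. Hence
$$\max_{0\le i\le3}\big|\re\big(Z\,\ii^{\,i}+Z'e^{\ii\pi i/4}\big)\big|\ge6c_0$$
for an absolute constant $c_0>0$. For small $\nu$ this gives (c) with $5c_0$.

After the modification, $D_kU_k=U_{k+1}$ holds exactly for $k_0<k\le n$. For $k_0<k\le k_0+4$, the $p$-th derivative of the discarded tail of $e^{\zeta t}$ is bounded on $[0,T]$ by
$$R_0^p\sum_{s\ge0,\ s>n-k-p}\frac{(R_0T)^s}{s!}\le R_0^p\,e^{-(n-k-p)}e^{eR_0T}\le e^{p+5}R_0^p\,e^{-n/4},$$
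where we used $k\le n/2+5$ and \eqref{param}. Also $e^{-n/4}\le e^{-\ell/2}\le2\varepsilon$ for both values of $\sigma$. So these four functions change by $\cO(\varepsilon)$. Since $\varepsilon\le\nu$, the assertions follow.
\end{proof}

\subsection{Correction to an exact solution}
Where $U_{k+1}$ is not small, the residual $r_{k+1}$ can be absorbed into the coupling. Elsewhere we add it to the unknown, which passes it to the next equation. By Lemma \ref{approx}(c), every residual is completely absorbed within four steps. Thus errors do not accumulate, and the number of derivatives lost does not depend on $n$.

\begin{proof}[Proof of Proposition \ref{constr}]
Fix $\chi\in C_c^\infty((-3c_0,3c_0);[0,1])$ equal to $1$ on $[-2c_0,2c_0]$, and put $\chi_k=\chi(U_k)$. Define
$$h_1=0,\qquad f_{k+1}=D_kh_k+r_{k+1},\qquad h_{k+1}=\chi_{k+1}f_{k+1}\qquad(1\le k\le n).$$
Viewing $\chi_k$ as a multiplication operator, we have
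$$h_k=\sum_{s=2}^k\chi_kD_{k-1}\chi_{k-1}\cdots D_s\chi_s\,r_s.$$
Every term with $k-s\ge3$ vanishes. Indeed, $r_s=0$ if $s>k_0+1$. If $s\le k_0+1$, the term is supported in $\bigcap_{i=0}^3\supp\chi_{s+i}$, because differential operators do not enlarge supports. This intersection is empty by Lemma \ref{approx}(c).

At most three terms remain, so Lemma \ref{approx}(a),(b) give
\begin{equation}\label{hf}
h_k,\,f_k=\cO(\nu)\ \text{ in }Q,\qquad h_k,\,f_k=\cO(\varepsilon)\ \text{ in }Q'.
\end{equation}
Moreover $h_k=0$ for $k\ge k_0+4$, and $f_k=0$ for $k\ge k_0+5$. Take $\nu$ so small that $|h_k|\le|f_k|\le c_0/2$, and put $u_k=U_k+h_k$. Then $u_{n+1}=0$ and
$$D_ku_k=U_{k+1}+f_{k+1}=u_{k+1}+(1-\chi_{k+1})f_{k+1}.$$
In particular $D_nu_n=0$. On the support of $1-\chi_{k+1}$ we have $|u_{k+1}|>c_0$. Hence, for $k<n$,
$$\kappa_k=1+\frac{(1-\chi_{k+1})f_{k+1}}{u_{k+1}}$$
is smooth, the quotient being read as $0$ outside that support. It satisfies
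$$D_ku_k=\kappa_ku_{k+1},\qquad\tfrac12\le\kappa_k\le\tfrac32,\qquad\kappa_k-1=\cO(\varepsilon)\ \text{ in }Q'.$$
For the last property we use \eqref{hf}, Lemma \ref{approx}(a), and the fact that $\kappa_k=1$ for $k\ge k_0+4$.

Now define
$$z_k=(-1)^{k-1}\bar g_1\cdots\bar g_{k-1}\,\phi\,u_k,\qquad\qquad a_k=\kappa_k\,g_k/\bar g_k.$$
These functions satisfy the equations in \eqref{hc}. Outside $K$, both $u_k$ and $a_k$ depend only on $t$. Hence $z_k=0$ on $\Sigma$ and $a_k\in C^\infty(\overline Q)$. By \eqref{gk}, $0<a_k\le2$ in $\overline Q$ and $a_k=\kappa_k$ in $Q'$. Since $R(k,x)\le R_J\le R_0e^{\eta n/(2\ell)}$, we obtain \eqref{small}.

It remains to prove \eqref{large}. We have $\|z_1\|_Q\le C$. By Lemma \ref{approx}(c) with $k=k_0$, and since $\bar g_k\ge1$ for all $k$,
$$|z(T,x)|\ge c_0\,\phi(x)\,\bar g_1\cdots\bar g_{k_0-1}\qquad(x\in G).$$
In block $j$ we have $\bar g_k\ge R_j/2\ge e^{1+\eta j}$. Therefore
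$$\bar g_1\cdots\bar g_{k_0-1}\ge\exp\Big(J\ell+\frac{\eta\ell J^2}2\Big)\ge e^{n/4}\exp\Big(\frac{\eta n^2}{32\ell}\Big).$$
As $n\ge2/\nu$, the factor $e^{n/4}$ absorbs the constants if $\nu$ is small.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{examples}]
By \eqref{obs} and \eqref{large}, the chain of Proposition \ref{constr} has cost at least $\exp(\eta n^2/(32\ell))$, for any control region in $G$. We only have to choose the parameters. Below, $C_0$ is the constant in \eqref{small} for $m=0$.

(i) Take $\sigma=0$, $\eta=\delta\min\{\nu,1/C_0\}$ and $\ell=\lceil1/\eta\rceil\le2/\eta$. Then \eqref{param} holds for $n\ge C\delta^{-2}$. We have $d_k=1$ and $|a_k-1|\le\delta$ in $Q'$, and the cost is at least $\exp(\eta^2n^2/64)$.

(ii) Take $\sigma=1$ and fix $\eta\le\nu$ such that $d_\pm\in[1/d_*,d_*]$. Take $\ell=\lceil A\log(e/\delta)\rceil$. If $A$ is large, independently of $\delta$, then $\ell\ge1/\eta$ and $\varepsilon\le\min\{\eta,\delta/C_0\}$. So \eqref{param} holds for $n\ge C\log(e/\delta)$, and the assertion follows.

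(iii) Keep $\sigma$ and $\eta$ as in (ii). Take $\ell=\lceil A\sqrt n\rceil$, where $A>0$ satisfies $\eta(A-m/A)\ge4$. For large $n$, \eqref{param} holds and \eqref{small} gives
$$|a_k-1|_{C^m(Q')}\le C_mR_0^m\exp\Big(-\frac\eta2\Big(A-\frac mA\Big)\sqrt n\Big)\le e^{-\sqrt n}.$$
The cost is at least $\exp(cn^{3/2})$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
The heat chain with $d_k=a_k=1$ belongs to every class considered. Its adjoint system has the solution
$$z_k=\phi\,e^{-\mu t}\frac{(-t)^{n-k}}{(n-k)!}.$$
Its cost is therefore at least $c\,(n-1)!\,T^{1-n}$, which exceeds $\exp(cn\log n)$ for large $n$.

Apply Theorem \ref{examples} with $G_0\Subset G'\Subset G$, $d_*=2$ and $m=1$. If $\delta^2n\ge C$, the chain in (i) belongs to $\cS_n^=(\delta)$, with $\bar a_k=1$. Otherwise $\delta^2n^2\le Cn$, and the previous example suffices. This proves the lower bound in \eqref{eq}.

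The couplings in (iii) have Lipschitz constant at most $Ce^{-\sqrt n}$ on $Q_0$. For large $n$, that chain thus belongs to $\cS_n(0)\subset\cS_n(\delta)$, with $\bar a_k=a_k$. Hence $\log\cK_n(\delta)\ge cn^{3/2}$. If $\delta>0$ and $\log(e/\delta)\le\sqrt n$, then (ii) applies for large $n$ and gives $\log\cK_n(\delta)\ge cn^2/\log(e/\delta)$. Otherwise $n^2/\log(e/\delta)\le n^{3/2}$. This proves the lower bound in \eqref{gen}.
\end{proof}

\section{Conclusion}
For a fixed time and uniformly bounded coefficients, the cascades of \cite{BEM} can be controlled at cost $\exp(Cn^2)$, and the order $n^2$ is optimal. Uniform H\"older continuity of the couplings in the control region lowers the optimal order to $n^{3/2}$. Bounds on any fixed number of their derivatives there do not lower it further. If the principal parts also coincide, the order is $n\log n$, as for a chain of integrators. We do not know the sharp growth when all coefficients are independent of time.

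\end{document}
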